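# Small-sample estimation of joint mutation statistics: a sharp approximate-degree law for few subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what fraction of a finite population of genomes must be sequenced to compare the mutations of $m$ subpopulations. Each genome has $k$ sites and at most $b$ mutations, linked arbitrarily, and is sequenced independently with a known probability. The target is a sum over sites of an arbitrary $[0,1]$-valued function of the $m$ carrier counts, to be estimated within $\epsilon k$ in the worst case. For $m=o(\log(k/b))$, we prove that the smallest sufficient fraction is asymptotic to $\Gamma/(\Gamma+\log(k/b))$, up to an arbitrarily small change in $\epsilon$. Here $\Gamma$ is the limiting value of $D^2/N$, where $D$ is the $\epsilon$-approximate degree of the same function on lists of $N$ carriers. We then determine this degree, up to absolute constants, for every symmetric Boolean combination of the $m$ mutational supports, provided that $N/m$ exceeds an absolute constant. In the above regime and for fixed $\epsilon$, the sites mutated in some, in all, and in most subpopulations require fractions of order $1$, $\sqrt m$ and $m$, respectively, divided by $\log(k/b)$. As a by-product, we remove the logarithmic factors from the known lower bound on the approximate degree of Surjectivity.

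**Index Terms**—Small-sample support estimation, Joint frequency spectrum, Approximate degree, Chebyshev approximation, Minmax lower bounds.

## 1 INTRODUCTION

Only a small fraction of the viral genomes circulating in an outbreak is ever sequenced, so most rare mutations go unobserved. This is especially troublesome when subpopulations are compared. A mutation seen in one region and missed in another looks specific to the first, even if it is present in both.

Rana, Chien, Peng and Milenkovic [1] defined the *mutational support* of a population as the number of sites mutated in at least one of its genomes. They estimated it for SARS-CoV-2 by weighted Chebyshev approximation, with the aim of comparing patients by age, sex and region. Their estimator treats one subpopulation at a time. It does not tell how many mutated sites are shared, how many are private, or how many occur in most regions. Such questions concern the joint counts of carriers, and we determine how much sequencing each of them requires.

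For one population the theory is well developed. Support estimation takes order $k/\log k$ samples [2], [3], and the finite-population version is known as the distinct elements problem [4], [5]. The profile of a finite population was studied in [6], and set-valued samples of bounded size in [7]. Polyanskiy and Wu [5] characterize the risk for additive statistics, up to constants, by a convex program that must be analyzed anew for each statistic and sampling rate. Less is known for several populations. Raghunathan, Valiant and Zou [8] predict the growth of the *union* with an accuracy that does not depend on the number of populations. Ecologists have proposed lower bounds and jackknife estimators for the number of shared species [9], [10]. We know of no earlier result that gives the asymptotically exact sampling requirement of a general joint statistic.

Our first result gives this requirement for every bounded statistic that is additive over sites, when the number $m$ of subpopulations is small compared with $\log(k/b)$. Here $k$ is the genome length and $b$ bounds the number of mutations per genome. The answer is expressed through *approximate degree*, a quantity from complexity theory that involves no sampling. For a fixed statistic $\varphi$ and all but countably many accuracies $\epsilon$, the smallest sufficient sequencing fraction $\lambda^*_\epsilon$ satisfies

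$$\lim_{k/b\to\infty}\lambda^*_\epsilon(\varphi)\,\log\frac kb\;=\;\lim_{N\to\infty}\frac{\deg_\epsilon(\varphi,N)^2}{N}. \tag{1}$$

No constant factor is hidden in (1). Through it, approximating polynomials, including those obtained from quantum query algorithms [11], yield estimators. Conversely, degree lower bounds limit all estimators, polynomial or not.

Our second result evaluates the degree, up to absolute constants, for every Boolean statistic that depends only on the number of subpopulations in which a site is mutated. It holds for lists longer than a constant times $m$. One such function is Surjectivity on lists of length $N$ with range $R$. Sherstov [12] proved the upper bound $O(\sqrt N R^{1/4})$ on its approximate degree, and Bun, Kothari and Thaler [13] matched it up to logarithmic factors for $N$ proportional to $R$. We match it up to a constant whenever $N/R$ exceeds an absolute constant.

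The statistical results are worst-case and asymptotic, and we do not claim that they give accurate numbers at $k=30{,}000$. We assume error-free sequencing at one known rate and make no claim about running time. We use the finite-population definition of the mutational support from [1], not the class of distributions with minimum mass $1/k$ used in the analysis there.

Section 2 describes the model, the estimator and the theorems. Section 3 discusses their consequences. The proofs are in the Supplement.

## 2 METHODS

### 2.1 Populations and sequencing

Let $\mathbb N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. A *population* is a finite family of genomes, of unrestricted size. Each genome has a label in $[m]$, naming its subpopulation, and a set of at most $b$ mutated sites in $[k]$. Nothing is assumed about which mutations occur together. Let $u_{ij}$ be the number of genomes with label $j$ that are mutated at site $i$, and let $u_i=(u_{i1},\dots,u_{im})$. For $\varphi:\mathbb N^m\to[0,1]$, the quantity of interest is

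$$S_\varphi=\sum_{i=1}^k\varphi(u_i).$$

The mutational support is the case $m=1$, $\varphi(u)=\mathbf 1_{\{u>0\}}$.

Each genome is sequenced independently with probability $\lambda$, which reveals its label and its mutations. An estimator $\hat S$ sees the multiset of sequenced genomes and knows $k,b,m,\lambda$ and $\varphi$. We write $\lambda^*_\epsilon(\varphi)$ for the infimum of those $\lambda\in(0,1]$ at which some estimator satisfies

$$\mathbb P\big(|\hat S-S_\varphi|\le\epsilon k\big)\ge 2/3\quad\text{for every population}. \tag{2}$$

Logarithms are natural, and we set

$$L=\log(k/b),\qquad \Lambda(\gamma)=\frac{\gamma}{\gamma+L},\qquad\Lambda(\infty)=1 .$$

### 2.2 Approximate degree

Write $|u|=\sum_ju_j$ and $\Sigma_N=\{u\in\mathbb N^m:|u|\le N\}$. Let $\deg_\epsilon(\varphi,N)$ be the least total degree of a real polynomial that is within $\epsilon$ of $\varphi$ on $\Sigma_N$. Define

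$$\Gamma_\epsilon(\varphi)=\liminf_{N\to\infty}\frac{\deg_\epsilon(\varphi,N)^2}{N}\in[0,\infty],$$

and let $\overline\Gamma_\epsilon(\varphi)$ be the corresponding upper limit.

A point of $\Sigma_N$ is the histogram of a list of $N$ entries, each a label or a blank. By Ambainis's symmetrization lemma [14], $\deg_\epsilon(\varphi,N)$ equals the usual approximate degree of $\varphi$ on such lists, in the variables "entry $a$ equals $j$". For $\{0,1\}$-valued $\varphi$, changing a fixed $\epsilon\in(0,1/2)$ changes the degree by at most a constant factor.

We use two published facts. Call $t$ a *jump* of $f:\{0,\dots,n\}\to\{0,1\}$ if $f(t-1)\ne f(t)$.

**(F1)** (Paturi [15].) For fixed $\epsilon\in(0,1/2)$ and nonconstant $f$, the least degree of a polynomial within $\epsilon$ of $f$ is $\Theta\big(\max_t\sqrt{t(n-t+1)}\big)$, where $t$ ranges over the jumps.

**(F2)** (Buhrman, Cleve, de Wolf and Zalka [16].) For $0<\eta\le1/3$, some polynomial of degree $O(\sqrt{N\log(1/\eta)})$ is within $\eta$ of $\mathbf 1_{\{s=0\}}$ on $\{0,\dots,N\}$.

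### 2.3 Small-sample estimators for arbitrary statistics

Let $v_i\in\mathbb N^m$ count the sequenced carriers of site $i$. For $g:\mathbb N^m\to\mathbb R$, put $B_\lambda g(u)=\mathbb E g(V)$, where the $V_j\sim\mathrm{Bin}(u_j,\lambda)$ are independent. Whatever the linkage, the estimator $\hat S=\sum_ig(v_i)$ has mean $\sum_iB_\lambda g(u_i)$.

To choose $g$, take polynomials of nearly minimal degree that approximate $\varphi$ on $\Sigma_N$, and let $F$ be a pointwise limit of a subsequence as $N\to\infty$. The triangular system $B_\lambda g=F$ has the unique solution

$$g(v)=\sum_{u\le v}F(u)\prod_{j=1}^m\binom{v_j}{u_j}\lambda^{-u_j}\Big(1-\frac1\lambda\Big)^{v_j-u_j}. \tag{3}$$

The bias is then at most the approximation error. The next theorem shows that the degree controls the variance, and that no other method needs asymptotically fewer genomes.

**Theorem 2.1.** *For every $\delta\in(0,1/4)$ there is $c(\delta)>0$ with the following property. If $1\le m\le c(\delta)L$, then for every $\varphi:\mathbb N^m\to[0,1]$ and every $\epsilon\in(\delta,1/2)$,*

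$$(1-\delta)\,\Lambda\big(\overline\Gamma_{\epsilon+\delta}(\varphi)\big)\;\le\;\lambda^*_\epsilon(\varphi)\;\le\;(1+\delta)\,\Lambda\big(\Gamma_{\epsilon-\delta}(\varphi)\big).$$

**Remark.** The constant has an informal explanation. On the scale $\sqrt u$, sequencing adds nearly Gaussian noise of variance $(1-\lambda)/(4\lambda)$. This damps the wave $\cos(2\sqrt{\gamma u})$ by $e^{-\gamma(1-\lambda)/(2\lambda)}$. With $k/b$ independent blocks of sites, the wave remains visible while this factor exceeds $e^{-L/2}$, that is, while $\lambda>\Lambda(\gamma)$. A polynomial needs degree about $\sqrt{\gamma N}$ to follow the same wave on $[0,N]$.

**Corollary 2.2.** *Fix $m$ and $\varphi:\mathbb N^m\to[0,1]$. For all but countably many $\epsilon\in(0,1/2)$, both limits in (1) exist in $[0,\infty]$ and are equal.*

A degree lower bound at a single list length already bounds $\Gamma$ from below.

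**Proposition 2.3.** *For all $\varphi:\mathbb N^m\to[0,1]$, $N\ge1$ and $\epsilon,\delta\in(0,1/2)$,*

$$\deg_{\epsilon+\delta}(\varphi,N)\le7\sqrt{N\,\Gamma_\epsilon(\varphi)}+\log_2(4/\delta).$$

### 2.4 Symmetric combinations of supports

For nonconstant $f:\{0,\dots,m\}\to\{0,1\}$, let $\varphi_f(u)=f(\#\{j:u_j>0\})$. Thus $S_{\varphi_f}$ counts sites according to how many of the $m$ mutational support sets contain them. Define

$$\rho(f)=\max_{t\text{ a jump of }f}\sqrt{t\cdot\min\{t,\;m-t+1\}} .$$

**Theorem 2.4.** *There is an absolute constant $C_0$ such that, for every $m$, every nonconstant $f$ and every $N\ge C_0m$,*

$$\deg_{1/3}(\varphi_f,N)=\Theta\big(\sqrt{N\rho(f)}\big),$$

*with absolute implied constants.*

**Remark.** For $f(w)=\mathbf 1_{\{w=m\}}$ we have $\rho(f)=\sqrt m$. Surjectivity on $[R]^N$ is this function, with $m=R$, restricted to lists without blanks. Conversely, fixing one entry to $R$ and reading $R$ as the blank gives the function with $m=R-1$ on lists of length $N-1$. Hence Surjectivity has approximate degree $\Theta(\sqrt N R^{1/4})$ in the indicator variables, for all $R\ge2$ and $N\ge C_0R$.

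## 3 RESULTS AND DISCUSSION

### 3.1 Shared mutational supports

Fix $\epsilon\in(0,1/2)$. Since $\rho(f)\le m$, Theorems 2.1 and 2.4 give

$$\lambda^*_\epsilon(\varphi_f)=\Theta\big(\rho(f)/L\big)\qquad\text{for }m\le cL,$$

where $c$ and the implied constants depend only on $\epsilon$. Table 1 lists the main cases.

**TABLE 1:** Order of the required sequencing fraction, for fixed $\epsilon$ and $m\le cL$.

| Sites mutated in | Order of $\lambda^*_\epsilon$ |
|---|---|
| at least one subpopulation | $1/L$ |
| exactly one subpopulation | $1/L$ |
| at least $t$ subpopulations, $1\le t\le m/2$ | $t/L$ |
| a majority of the subpopulations | $m/L$ |
| more than $m-r$ subpopulations, $1\le r\le m/2$ | $\sqrt{mr}/L$ |
| all subpopulations | $\sqrt m/L$ |

The independence of $m$ found for the union in [8] therefore extends to private mutations, but fails for the mutations common to all subpopulations.

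Table 6 of [1] reports Jaccard distances between 0.73 and 0.98 for the mutation sets of different subpopulations. When computed from observed sets, such values can arise from sampling alone. Suppose that $b=1$ and every site has exactly one carrier in each of two subpopulations. The true distance is $0$, but the observed distance concentrates at $1-\lambda/(2-\lambda)$ as $k\to\infty$. In contrast, (3) estimates the union and the intersection within $\epsilon k$ at $\lambda=O(1/L)$. This recovers the Jaccard distance whenever the union covers a fixed fraction of the genome.

### 3.2 Statistics of carrier counts

For a fixed $\{0,1\}$-valued $\varphi$, Theorem 2.1 gives a dichotomy as $k/b\to\infty$. If $\Gamma_{1/3}(\varphi)<\infty$, a fraction $O(1/L)$ suffices. Otherwise $\lambda^*_\epsilon\to1$, and nearly every genome must be sequenced. The first case holds, for example, whenever $\varphi$ has a bounded-error quantum algorithm with $O(\sqrt N)$ queries, since $T$ queries give degree at most $2T$ [11].

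Known degree bounds apply directly. By (F1), counting the sites with at least $t$ carriers in one population requires a fraction $\Theta(t/(t+L))$, uniformly in $t$ for large $L$. Counting the sites with at least two carriers inside some subpopulation corresponds to Element Distinctness, whose degree at $N=m$ is $\Omega(m^{2/3})$ [14], [17]. Proposition 2.3 then gives $\lambda^*_\epsilon=\Omega(m^{1/3}/L)$ for large $m\le cL$.

### 3.3 The number of subpopulations

The range of $m$ in Theorem 2.1 cannot be enlarged by more than a factor of order $\log L$. Take $b=1$ and

$$\varphi(u)=\tfrac12+\tfrac12\prod_{j=1}^m\big(1-2(1-1/m)^{u_j}\big).$$

At $\lambda=1/m$, the indicator that $v$ has an even number of zero coordinates is unbiased for $\varphi$. Hence $\lambda^*_{1/3}\le1/m$ for large $k$.

On $\{0,H\}^m$ with $H=\lceil m\log(100m)\rceil$, the function $\varphi$ is within $0.01$ of a parity function. So $\deg_{0.45}(\varphi,mH)\ge m$, and Proposition 2.3 gives $\Gamma_{0.4}(\varphi)=\Omega(1/\log m)$. The lower bound of Theorem 2.1 therefore fails when $m/(L\log m)\to\infty$.

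## CONCLUSION

When the number of subpopulations is small compared with $\log(k/b)$, the worst-case sequencing requirement of every bounded additive statistic is determined, including its leading constant, by approximate degree. For symmetric combinations of mutational supports, we determined that degree up to absolute constants on sufficiently long lists. We have not treated unequal sequencing rates, sequencing errors, or larger numbers of subpopulations.

## SUPPLEMENT

### S1 The Poisson transform

Complex analysis of generating functions was applied to binomial sampling in [5], [6], [18]. The limit relation between polynomials and entire functions of exponential type is due to Bernstein; see [19]. We use both ideas and prove the versions we need.

Bernstein's growth inequality says that a complex polynomial $q$ of degree at most $n$ satisfies $|q(w)|\le(|w|+\sqrt{|w|^2+1})^n\max_{[-1,1]}|q|$. Since $s+\sqrt{s^2+1}\le e^s$ for $s\ge0$, we have for all $w\in\mathbb C$

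$$|q(w)|\le e^{n|w|/R}\max_{[-R,R]}|q|,\qquad |q(w)|\le e^{2n\sqrt{|w|/R}}\max_{[0,R]}|q|. \tag{4}$$

The second bound is the first applied to $q(w^2)$.

Throughout, $\zeta=x+iy\in\mathbb C^m$ and $\|\cdot\|$ is the Euclidean norm. For a function $F$ on $\mathbb N^m$, define

$$\mathcal PF(\zeta)=\sum_uF(u)\prod_{j=1}^m e^{-\zeta_j^2}\frac{\zeta_j^{2u_j}}{u_j!}.$$

Every entire function $G$ that is even in each variable equals $\mathcal PF$ for a unique $F$, found by expanding $e^{\sum_j\zeta_j^2}G$. Falling factorials map to monomials, so polynomials of degree $D$ correspond exactly to such even polynomials of degree $2D$. For bounded $F$ and $g$,

$$|\mathcal PF(\zeta)|\le e^{2\|y\|^2}\,\mathcal P|F|\,(|\zeta_1|,\dots,|\zeta_m|),\qquad \mathcal P(B_\lambda g)(\zeta)=\mathcal Pg(\sqrt\lambda\,\zeta). \tag{5}$$

The first relation follows from $|\zeta_j|^2-\operatorname{Re}\zeta_j^2=2y_j^2$. The second is Poisson thinning.

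**Lemma S1.** *Let $G=\mathcal PF$ be entire and $0<\alpha\le1$. For every $u\in\mathbb N^m$,*

$$|F(u)|\le(2/\sqrt\alpha)^m\max_{|\zeta_j|^2=u_j\ \forall j}|G(\zeta)|\,e^{-2(1-\alpha)\|y\|^2}.$$

*Proof.* Apply Cauchy's formula to $e^{\sum_j\zeta_j^2}G$ in the variables $\zeta_j^2=u_je^{i\theta_j}$. Here $\operatorname{Re}\zeta_j^2=u_j-2y_j^2$ and $2y_j^2=u_j(1-\cos\theta_j)$. So $|F(u)|$ is at most the stated maximum times

$$\prod_{j:u_j\ge1}\frac{u_j!\,e^{u_j}}{u_j^{u_j}}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\alpha u_j(1-\cos\theta)}d\theta .$$

The first factor is at most $e\sqrt{u_j}$. Since $1-\cos\theta\ge2\theta^2/\pi^2$, the second is at most $\sqrt{\pi/(8\alpha u_j)}$. Finally, $e\sqrt{\pi/8}<2$. ∎

**Lemma S2.** *Along a sequence $N\to\infty$, let $p_N$ be real polynomials with $|p_N|\le2$ on $\Sigma_N$ and $\limsup(\deg p_N)^2/N\le\gamma<\infty$. Then a subsequence converges pointwise on $\mathbb N^m$ to a function $F$ with $|F|\le2$ and*

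$$|\mathcal PF(\zeta)|\le2e^{2\sqrt\gamma\|y\|}. \tag{6}$$

*Proof.* A diagonal argument gives $F$. Let

$$Q_N(\zeta)=\sum_{u\in\Sigma_N}p_N(u)\,\frac{N!}{(N-|u|)!\,N^{|u|}}\Big(1-\frac1N\sum_j\zeta_j^2\Big)^{N-|u|}\prod_j\frac{\zeta_j^{2u_j}}{u_j!}.$$

For real $x$ with $\|x\|\le\sqrt N$, this is the mean of $p_N$ under a multinomial law, so $|Q_N(x)|\le2$. The formula for multinomial factorial moments shows that $\deg Q_N\le2\deg p_N$. Applying (4) to $w\mapsto Q_N(x+wy/\|y\|)$ gives

$$|Q_N(x+iy)|\le2\exp\Big(\frac{2\|y\|\deg p_N}{\sqrt N-\|x\|}\Big).$$

By dominated convergence, $Q_N(\zeta)\to\mathcal PF(\zeta)$ along the subsequence. ∎

### S2 Proof of the upper bound in Theorem 2.1

Below, $C_\delta$ denotes a constant that depends only on $\delta$. Since $\lambda^*_\epsilon\le1$, we may assume $\Gamma_{\epsilon-\delta}<\infty$. Fix a finite $\gamma>\Gamma_{\epsilon-\delta}$. Lemma S2 gives $F$ with $|F-\varphi|\le\epsilon-\delta$ on $\mathbb N^m$ such that $G=\mathcal PF$ satisfies (6). By (5), also $|G|\le2e^{2\|y\|^2}$.

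We first show that, for $0<\kappa\le1$,

$$|G(\zeta)|\le2\exp\Big(\frac{\gamma(1-\kappa)}{2\kappa}+2\kappa\|y\|^2\Big). \tag{7}$$

For $\|y\|\le\sqrt\gamma/2$, this follows from $|G|\le2e^{2\|y\|^2}$. Otherwise consider $w\mapsto G(x+wy/\|y\|)e^{2i\sqrt\gamma w}$. It is bounded in the upper half-plane by (6), and has modulus at most $2e^{-\gamma/2}$ on the line $\operatorname{Im}w=\sqrt\gamma/2$. By the Phragmén–Lindelöf principle, the same bound holds above that line. Hence $|G(\zeta)|\le2e^{2\sqrt\gamma\|y\|-\gamma/2}$. Now (7) follows from $2\sqrt\gamma\|y\|\le2\kappa\|y\|^2+\gamma/(2\kappa)$.

*Choice of parameters.* Set

$$\alpha=\frac\delta4,\qquad\kappa=\frac{\gamma}{\gamma+(1-\alpha)L},\qquad\lambda=\frac{\kappa}{1-2\alpha}\le(1+\delta)\Lambda(\gamma).$$

It suffices to show $\lambda^*_\epsilon\le\lambda$, so assume $\lambda<1$. Define $g$ by $\mathcal Pg(\zeta)=H(\zeta):=G(\zeta/\sqrt\lambda)$. By (7),

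$$|H(\zeta)|\le Me^{2(1-2\alpha)\|y\|^2},\qquad M=2e^{(1-\alpha)L/2}.$$

Lemma S1 gives $|g|\le(2/\sqrt\alpha)^mM$. By (5), $B_\lambda g=F$. So $g$ is the function (3), and $\hat S=\sum_ig(v_i)$ has bias at most $(\epsilon-\delta)k$.

*Increments.* Let $\Delta_jg(v)=g(v+e_j)-g(v)$. Then $\mathcal P(\Delta_jg)=\partial_jH/(2\zeta_j)$. Cauchy's estimate on a unit circle gives

$$|\partial_jH(\zeta)|\le Me^{2(1-2\alpha)(\|y\|+1)^2}\le Me^{2+2/\alpha}e^{2(1-\alpha)\|y\|^2}.$$

Using Lemma S1 when $v_j\ge1$, and the bound on $|g|$ when $v_j=0$, we get

$$|\Delta_jg(v)|\le\frac{M_1}{\sqrt{1+v_j}},\qquad M_1=e^{2+2/\alpha}(2/\sqrt\alpha)^mM .$$

*Variance.* Apply the Efron–Stein inequality to the independent sequencing indicators. Adding one genome to the sample changes at most $b$ terms of $\hat S$, each by an increment $\Delta_jg$. By the Cauchy–Schwarz inequality,

$$\operatorname{var}\hat S\le b\sum_{i,j:\,u_{ij}\ge1}\lambda u_{ij}\,\mathbb E\frac{M_1^2}{1+\mathrm{Bin}(u_{ij}-1,\lambda)}\le bkmM_1^2 .$$

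The last step uses $\mathbb E[1/(1+\mathrm{Bin}(u-1,\lambda))]\le1/(\lambda u)$. Hence $\operatorname{var}\hat S/(\delta k)^2\le C_\delta^me^{-\alpha L}$, which is at most $1/3$ when $c(\delta)$ is small. Chebyshev's inequality gives (2). Let $\gamma\downarrow\Gamma_{\epsilon-\delta}$ to finish. ∎

### S3 Proof of the lower bound in Theorem 2.1

We turn an arbitrary estimator into an additive one, and then into a polynomial. The first step adapts the duality argument of [5] so that no factor is lost in the bias.

**Lemma S3.** *Suppose that (2) holds at rate $\lambda$, and that $k/b$ is large enough in terms of $\delta$. Then some $g:\mathbb N^m\to\mathbb R$ satisfies $|B_\lambda g-\varphi|\le\epsilon+\delta/2$ and $B_\lambda|g|\le C_\delta e^{L/2}$ everywhere.*

*Proof.* Form $n=\lfloor k/b\rfloor$ disjoint blocks of $b$ sites. Given $u_1,\dots,u_n\in\mathbb N^m$, build a population with $u_{ij}$ genomes of label $j$ whose mutation set is block $i$. The sample is then a function of $n$ independent binomial vectors. Moreover, $\hat S/k$ is within $\epsilon+1/n$ of $\frac1n\sum_i\varphi(u_i)$ with probability at least $2/3$.

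Fix $N$, and put $\beta=\delta/4$ and $\theta=\beta/(100n)$. For $g:\Sigma_N\to\mathbb R$ and distributions $\pi_+,\pi_-,\mu$ on $\Sigma_N$, let

$$J=\tfrac12(\pi_+-\pi_-)(\varphi-B_\lambda g)+\theta\,\mu\big(B_\lambda(g^2)\big).$$

Write $\pi B$ for the law of $V$ when $u\sim\pi$. Minimizing over each value $g(v)$ gives

$$\inf_gJ=\tfrac12(\pi_+-\pi_-)(\varphi)-\frac{X}{16\theta},\qquad X=\sum_v\frac{(\pi_+B(v)-\pi_-B(v))^2}{\mu B(v)} .$$

Suppose that this infimum exceeds $\epsilon+\beta$. Then $X\le8\theta$. Under the priors $\pi'_\pm=(1-\beta)\pi_\pm+\beta\mu$, the means of $\varphi$ differ by more than $2\epsilon+\beta$, while

$$\chi^2(\pi'_+B\,\|\,\pi'_-B)\le X/\beta\le0.08/n .$$

Draw $u_1,\dots,u_n$ independently from one of these priors. The two laws of the sample are within total variation $\frac12\sqrt{e^{0.08}-1}<0.15$.

On the other hand, $\frac1n\sum_i\varphi(u_i)$ is within $\beta/4$ of its mean except with probability $4/(n\beta^2)$. For $n\ge4/\beta$, comparing $\hat S/k$ with the midpoint of the two means gives a test whose error probabilities sum to at most $2/3+8/(n\beta^2)$. This is below $0.85$ for large $n$, a contradiction.

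So $\inf_gJ\le\epsilon+\beta$ for every triple. The function $J$ is convex in $g$ and affine in the triple, which ranges over a compact convex set. By the minimax theorem, some $g$ satisfies

$$\tfrac12\operatorname{osc}_{\Sigma_N}(\varphi-B_\lambda g)+\theta\max_{\Sigma_N}B_\lambda(g^2)\le\epsilon+2\beta\le1,$$

where osc denotes the maximum minus the minimum. Add to $g$ a suitable constant of size at most $1+\theta^{-1/2}$. Then on $\Sigma_N$,

$$|B_\lambda g-\varphi|\le\epsilon+\delta/2,\qquad B_\lambda|g|\le M:=1+2\theta^{-1/2}.$$

In particular $|g(v)|\le M\lambda^{-|v|}$, so a diagonal argument lets $N\to\infty$. ∎

**Lemma S4.** *Suppose that $B_\lambda|g|\le M$ on $\mathbb N^m$. Let $\alpha,T>0$ and assume $a:=1-\lambda-2\alpha>0$. Then there are real polynomials $p_N$ of degree at most $(1+\alpha)\sqrt{2\lambda TN}$ such that, as $N\to\infty$,*

$$\max_{\Sigma_N}|p_N-B_\lambda g|\le M(4\alpha^{-3/2})^ma^{-1}e^{-aT}+o(1).$$

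*Proof.* In this proof, asymptotic notation refers to $N\to\infty$ with everything else fixed. Set $g$ to zero outside $\Sigma_N$. This preserves the hypothesis and the values of $B_\lambda g$ on $\Sigma_N$. Let $G=\mathcal P(B_\lambda g)$. By (5), $\mathcal P|g|\le M$ on $\mathbb R^m$, and

$$|G(\zeta)|\le Me^{2\lambda\|y\|^2}. \tag{8}$$

Evaluating $\mathcal P|g|$ at $x_j=\sqrt{v_j}$ gives $|g(v)|\le M(e\sqrt N)^m$. Also, $\int_{\mathbb R}e^{-x^2}x^{2\ell}\,dx\le\sqrt\pi\,\ell!$ for every $\ell\in\mathbb N$. Hence $\int_{\mathbb R^m}|G|=N^{O(1)}$.

Write $G(\zeta)=\int\hat G(\xi)e^{i\xi\cdot\zeta}d\xi$ and $\tau=\|\xi\|^2/(8\lambda)$. Then $\hat G$ is a polynomial times $e^{-2\tau}$, and $\sup|\hat G|=N^{O(1)}$. For $\operatorname{Re}w<2$, define

$$G_w(\zeta)=\int e^{w\tau}\hat G(\xi)e^{i\xi\cdot\zeta}d\xi .$$

*High frequencies.* Let $s=a+\alpha=1-\lambda-\alpha$, and let $Z$ be standard Gaussian in $\mathbb R^m$. Then $G_s(\zeta)=\mathbb E\,G\big(\zeta+i\sqrt{s/(4\lambda)}\,Z\big)$. By (8) and a Gaussian integral,

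$$|G_s(\zeta)|\le M(1-s)^{-m/2}e^{2\lambda\|y\|^2/(1-s)}\le M\alpha^{-m/2}e^{2(1-\alpha)\|y\|^2}.$$

The multiplier $e^{-(\alpha-i\theta)\tau}$ acts by convolution in $x$ with a complex Gaussian of $L^1$ norm $(|\alpha-i\theta|/\alpha)^{m/2}$. Therefore

$$|G_{a+i\theta}(\zeta)|\le M\alpha^{-m}(1+\theta^2)^{m/4}e^{2(1-\alpha)\|y\|^2}. \tag{9}$$

Let $Y$ be a Gamma variable with shape $m+1$ and rate $2$, and let $\chi(\tau)=\mathbb P(Y\ge T-\tau)$. Then $\chi=1$ on $[T,\infty)$. Laplace inversion gives

$$\chi(\tau)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{w(\tau-T)}}{w\,(1-w/2)^{m+1}}\,d\theta,\qquad w=a+i\theta .$$

On this line $|w|\ge a\sqrt{1+\theta^2}$ and $|1-w/2|\ge\frac12\sqrt{1+\theta^2}$. By (9), the function $G_{\rm hi}(\zeta)=\int\chi(\tau)\hat G(\xi)e^{i\xi\cdot\zeta}d\xi$ satisfies

$$|G_{\rm hi}(\zeta)|\le M(2/\alpha)^ma^{-1}e^{-aT}e^{2(1-\alpha)\|y\|^2}. \tag{10}$$

*Low frequencies.* The remainder $G-G_{\rm hi}$ is an integral of waves $e^{i\xi\cdot\zeta}$ with $\|\xi\|\le\sigma:=\sqrt{8\lambda T}$, against a measure of total variation $N^{O(1)}$. Put $R=\sigma\sqrt N$ and $z=\xi\cdot\zeta/R$, so that the wave equals $e^{iRz}$. For $\|\zeta\|\le\sqrt N$ we have $|z|\le1$ and $|\operatorname{Im}z|\le\|y\|/\sqrt N$.

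Let $q$ be the Chebyshev series of $e^{iRz}$, truncated at degree $\lfloor(1+\alpha)R\rfloor$. For every $h>0$, the $\ell$th coefficient has modulus at most $2e^{R\sinh h-\ell h}$. Fix $h>h'>0$ with $\sinh h<(1+\alpha)(h-h')$. On the Bernstein ellipse with parameter $e^{h'}$, the $\ell$th Chebyshev polynomial has modulus at most $e^{\ell h'}$. So inside this ellipse,

$$|q(z)-e^{iRz}|\le e^{-\Omega(\sqrt N)} .$$

The ellipse contains $z$ whenever $\|y\|\le c'\sqrt N$, for a fixed $c'>0$. When $\|y\|>c'\sqrt N$, both $q(z)$ and $e^{iRz}$ have modulus at most $e^{O(\sqrt N)}$, whereas $e^{2(1-\alpha)\|y\|^2}=e^{\Omega(N)}$.

Replace each wave by $q(\xi\cdot\zeta/R)$ and use (10). This gives a polynomial $Q$ of degree at most $(1+\alpha)R$ such that, for $\|\zeta\|\le\sqrt N$,

$$|G(\zeta)-Q(\zeta)|\le\big(M(2/\alpha)^ma^{-1}e^{-aT}+o(1)\big)e^{2(1-\alpha)\|y\|^2}.$$

Averaging $Q$ over sign changes of the coordinates preserves this bound. Then $Q=\mathcal Pp$ for a polynomial $p$ of degree at most $(1+\alpha)R/2$. Apply Lemma S1 to $G-Q$ at each $u\in\Sigma_N$, and take $p_N=\operatorname{Re}p$. ∎

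*Completion of the proof.* Suppose that (2) holds at rate $\lambda$. Since $\Lambda\le1$, we may assume $\lambda<1-\delta$. Since $1\le c(\delta)L$, a small $c(\delta)$ makes $k/b$ large enough for Lemma S3. Apply Lemma S4 to the resulting $g$, with

$$\alpha=\delta^2/10,\qquad T=\frac{(1+\alpha)L}{2a}.$$

Here $a\ge(1-\lambda)(1-\delta/5)\ge\delta/2$. The error in Lemma S4 is at most $C_\delta^me^{-\alpha L/2}+o(1)$, which is below $\delta/2$ for small $c(\delta)$ and large $N$. Thus

$$\overline\Gamma_{\epsilon+\delta}\le2(1+\alpha)^2\lambda T=\frac{(1+\alpha)^3\lambda L}{a}\le\frac1{1-\delta}\cdot\frac{\lambda L}{1-\lambda}.$$

Rearranging gives $\lambda\ge\Lambda\big((1-\delta)\overline\Gamma_{\epsilon+\delta}\big)\ge(1-\delta)\Lambda(\overline\Gamma_{\epsilon+\delta})$. ∎

### S4 Proofs of Corollary 2.2 and Proposition 2.3

*Corollary 2.2.* For each $\gamma\in[0,\infty]$, we have $L\Lambda(\gamma)\to\gamma$ as $L\to\infty$. Letting $L\to\infty$ and then $\delta\to0$ in Theorem 2.1 gives

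$$\overline\Gamma_{\epsilon+}\le\liminf L\lambda^*_\epsilon\le\limsup L\lambda^*_\epsilon\le\Gamma_{\epsilon-},$$

where the subscripts denote one-sided limits. Applying this at $\epsilon'\uparrow\epsilon$ also gives $\overline\Gamma_\epsilon\le\Gamma_{\epsilon-}$. Since $\Gamma\le\overline\Gamma$, all these quantities coincide wherever the monotone function $\epsilon\mapsto\Gamma_\epsilon$ is continuous. ∎

*Proposition 2.3.* Assume $\gamma=\Gamma_\epsilon<\infty$. Lemma S2 gives $F$ within $\epsilon$ of $\varphi$ and satisfying (6). If $\gamma=0$, then $F$ is constant by Liouville's theorem. Otherwise, expand in multi-indices $\ell$:

$$F(u)=\sum_\ell c_\ell\prod_j\binom{u_j}{\ell_j},\qquad\mathcal PF(\zeta)=\sum_\ell c_\ell\prod_j\frac{\zeta_j^{2\ell_j}}{\ell_j!}.$$

For $|\ell|=d\ge1$, Cauchy's estimate on $|\zeta_j|^2=\ell_jd/\gamma$ gives $|c_\ell|\le2(e^2\gamma/d)^d$. So on $\Sigma_N$, the terms with $|\ell|=d$ contribute at most

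$$2(e^2\gamma/d)^d\binom Nd\le2(e^3\gamma N/d^2)^d .$$

This is at most $2^{1-d}$ once $d\ge7\sqrt{\gamma N}$. Discarding all terms with $d>7\sqrt{\gamma N}+\log_2(4/\delta)$ therefore costs at most $\delta$. ∎

### S5 Proof of the upper bound in Theorem 2.4

Following an idea of [12], we approximate by combinations of conjunctions with small total weight. For $I\subseteq[m]$, let $Z_I(u)$ be the indicator of $\sum_{j\in I}u_j=0$. Suppose that $\varphi_f$ is within $1/6$ of $\sum_Ic_IZ_I$, where $\sum_I|c_I|\le W$ and $W\ge1$. Approximating each $Z_I$ within $1/(6W)$ by (F2) gives degree $O(\sqrt{N\log(6W)})$. So it suffices to achieve $W=e^{O(\rho(f))}$.

Let $h=\lfloor(m+1)/2\rfloor$. Write $f=f(h)+f_-+f_+$, where $f_-$ is supported on $w<h$ and $f_+$ on $w>h$. We approximate each nonzero part within $1/12$.

*The part $f_+$.* Its jumps are the jumps $t>h$ of $f$, and these satisfy $\sqrt{t(m-t+1)}\le\rho(f)$. By (F1), $f_+$ is approximated by a symmetric multilinear polynomial $p$ of degree $d=O(\rho(f))$ in $Z_{\{1\}},\dots,Z_{\{m\}}$. Its monomials are the functions $Z_I$. By symmetry, its weight equals the sum of the absolute coefficients of $\theta\mapsto p(\theta,\dots,\theta)$. This polynomial is bounded by $2$ on $[0,1]$. By (4) and Cauchy's estimate on $|\theta|=1$, the weight is at most $2(d+1)e^{2d}$.

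*The part $f_-$.* It vanishes for $w\ge t$, where $t\le\rho(f)$ is the largest jump not exceeding $h$. Let $K$ be a large integer constant. On polynomials $q=\sum_wq_w\theta^w$ of degree at most $Kt$, consider the functional $q\mapsto\sum_{w<t}f_-(w)q_w$. By (4) and Cauchy's estimate on $|\theta|=K^{-2}$, its norm with respect to $\max_{[0,1/2]}|q|$ is at most $(e^3K^2)^t$.

The Hahn–Banach theorem gives a signed measure $\nu$ on $[0,1/2]$, of at most this total variation, with $\int\theta^wd\nu=f_-(w)$ for $w\le Kt$. For $w>Kt$,

$$\Big|\int\theta^wd\nu\Big|\le(e^3K^22^{-K})^t\le1/12 .$$

Finally, if $u$ has $w$ positive coordinates, then $\theta^w=\mathbb E Z_I(u)$, where $I$ contains each label independently with probability $1-\theta$. So the weight of this part is $e^{O(t)}$. ∎

### S6 Proof of the lower bound in Theorem 2.4

Let $p$ have degree $D=\deg_{1/3}(\varphi_f,N)$ and be within $1/3$ of $\varphi_f$ on $\Sigma_N$. Then $1\le D\le N$. Fix a jump $t$. We must show that $D^2/N=\Omega(\sqrt{t\min\{t,m-t+1\}})$.

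Set $t-1$ coordinates to $1$, let one further coordinate vary, and set the rest to $0$. Then (F1) gives $D=\Omega(\sqrt N)$. We may therefore assume that $t$ exceeds any given absolute constant.

**Step 1: extension to $\mathbb N^m$.** We damp $p$ outside $\Sigma_N$, as in the upper-bound constructions of [12], [13].

Let $|u|=s>N$. The mean of $p$ over a random sub-multiset of $u$ of size $r$ is a polynomial in $r$ of degree at most $D$. It is bounded by $4/3$ on $\{0,\dots,N\}$ and equals $p(u)$ at $r=s$. Lagrange interpolation at $0,h,\dots,Dh$, with $h=\lfloor N/D\rfloor$, gives

$$|p(u)|\le\frac43\,\frac{(2s/h)^D}{D!}\le\frac43\Big(\frac{4es}N\Big)^D. \tag{11}$$

For $N'\ge N$, let $\ell=\lceil7\sqrt{N'/N}\rceil$ and

$$A(s)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2,\qquad s=N'\sin^2\vartheta .$$

This is a polynomial of degree $\ell-1$ in $s$, with $A(0)=1$. On $[0,N']$ it satisfies $0\le A\le\min\{1,N/(49s)\}$. Markov's inequality for derivatives gives $1-A(s)\le2\ell^2s/N'\le128s/N$.

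Let $\psi(s)=\mathbb P(\mathrm{Bin}(2D,A(s))\ge D)$. Then $0\le\psi\le\min\{1,(4A)^D\}$ and $1-\psi\le2(1-A)$. The polynomial $p(u)\psi(|u|)$ has degree at most $2D\ell$. By (11) and $16e<49$, it is bounded by $4/3$ on $\Sigma_{N'}$. Letting $N'\to\infty$, Lemma S2 gives $F$ with $|F|\le2$ that satisfies (6), where

$$\gamma=196D^2/N,\qquad|F(u)-\varphi_f(u)|\le\tfrac13+350|u|/N\quad\text{on }\mathbb N^m. \tag{12}$$

**Step 2: a direction in which $F$ has low degree.** Let $\phi$ be a real even Schwartz function whose Fourier transform is nonnegative, not identically zero, and supported in $2\le|\xi|\le3$. Define a signed measure on $\mathbb N$ by

$$\omega(v)=\int_{\mathbb R}\phi(x)\,e^{-x^2}\frac{x^{2v}}{v!}\,dx .$$

It plays the role of the dual witness for OR in [13]. Its total mass is $\int\phi=0$, and $\sum_vv|\omega(v)|<\infty$. By Parseval's identity, $\omega(0)>0$. Scale $\phi$ so that $\mu(v)=|\omega(v)|$, $v\ge1$, is a probability distribution. Both $\eta=\omega(0)\in(0,1]$ and the mean of $\mu$ are absolute constants.

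Let $I\subseteq[m]$ with $|I|>\gamma$, and fix real values of the $x_j$ with $j\notin I$. By (6) and the Paley–Wiener–Schwartz theorem, $x_I\mapsto\mathcal PF(x)$ has spectrum in $\|\xi\|\le2\sqrt\gamma$. The function $\prod_{j\in I}\phi(x_j)$ has spectrum in $\|\xi\|\ge2\sqrt{|I|}$. So their product integrates to zero.

Since $\mathcal P$ is injective, summing $F$ against $\omega$ in more than $\gamma$ coordinates gives zero, whatever the other coordinates are. Consequently, for every $n\le m$ and every finite complex measure $\nu$ on $\mathbb N$,

$$s\mapsto\int F\,d(\nu+s\omega)^{\otimes n}\quad\text{is a polynomial of degree at most }\gamma. \tag{13}$$

Here and below, the last $m-n$ coordinates are set to $0$.

**Step 3: a bound in the complex plane.** Let $\delta_0$ be the unit mass at $0$, and put

$$\Phi(\theta)=\int F\,d\big((1-\theta)\mu+\theta\delta_0\big)^{\otimes n}.$$

For complex $\theta$ with $|\theta|\le\eta/8$, consider

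$$\nu_s=(1-\theta)\mu+\theta\delta_0+(s-\theta/\eta)\,\omega .$$

This measure has total mass $1$ and mass $s\eta$ at $0$. On the positive integers, its density with respect to $\mu$ is $1-\theta\pm(s-\theta/\eta)$.

For $s\in[0,1/4]$, this density has real part at least $1/2$ and imaginary part at most $2|\theta|/\eta$ in absolute value. Since $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2$ when $\operatorname{Re}z\ge1/2$, the total variation of $\nu_s$ is at most $1+4|\theta|^2/\eta^2$.

So $\int F\,d\nu_s^{\otimes n}$ is bounded by $2e^{4n|\theta|^2/\eta^2}$ for $s\in[0,1/4]$, and it equals $\Phi(\theta)$ at $s=\theta/\eta$. By (13) and (4),

$$|\Phi(\theta)|\le2\exp\Big(4n|\theta|^2/\eta^2+4\gamma\sqrt{|\theta|/\eta}\Big). \tag{14}$$

**Step 4: reduction to Paturi's theorem.** Let $K\ge4$ be a large absolute constant, chosen below. Set

$$r=\min\Big\{m-t+1,\ \Big\lfloor\frac{\eta^2t}{8K^2}\Big\rfloor\Big\},\qquad n=t+r-1 .$$

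For large $t$, we have $r\ge1$ and $2r\le n\le m$.

Let $q(w)$ be the mean of $F$ when a uniformly random set of $w$ of the first $n$ coordinates is zero and the other $n-w$ are independent with law $\mu$. By (12), if $C_0$ is large, then

$$|q(w)-f(n-w)|\le0.35,\qquad0\le w\le n .$$

On $\{0,\dots,2r\}$, the function $w\mapsto f(n-w)$ has a jump at $r$. By (F1), every polynomial within $0.4$ of it there has degree at least $c_0r$, for an absolute constant $c_0>0$.

Write $q(w)=\sum_{d=0}^nq_d\binom wd$. Since $\Phi(\theta)=\mathbb E\,q(\mathrm{Bin}(n,\theta))$ for $\theta\in[0,1]$, we have $\Phi(\theta)=\sum_dq_d\binom nd\theta^d$.

Suppose, for a contradiction, that $\gamma\le\frac14\sqrt{\eta nr/K}$. On the circle $|\theta|=Kr/n\le\eta/8$, both terms in the exponent of (14) are at most $r$. Cauchy's estimate gives, for $w\le2r$,

$$|q_d|\binom wd\le2e^{2r}\Big(\frac n{Kr}\Big)^d\frac{\binom wd}{\binom nd}\le2e^{2r}\Big(\frac2K\Big)^d .$$

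The terms with $d\ge c_0r$ thus contribute at most $4\big(e^2(2/K)^{c_0}\big)^r$. Choose $K$ so that this is at most $0.05$ for all $r\ge1$. Deleting these terms leaves a polynomial of degree less than $c_0r$ that is within $0.4$ of $f(n-w)$ on $\{0,\dots,2r\}$, a contradiction.

Hence

$$\frac{196D^2}N=\gamma>\frac14\sqrt{\frac{\eta nr}K}=\Omega\Big(\sqrt{t\min\{t,\,m-t+1\}}\Big).$$

Taking the maximum over the jumps $t$ completes the proof. ∎
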